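\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\def\NN{\mathbb N}\def\ZZ{\mathbb Z}\def\RR{\mathbb R}
\def\EE{\mathbb E}\def\HH{\mathcal H}

\title{Optimal Depth of Interpolating Deep Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks can fit noisy data exactly and still predict well. For deep convolutional neural networks (DCNNs), Zhou and Huo showed that a network of depth $J$ can be made to interpolate $n$ samples, with no loss of accuracy, by adding a number of layers of order $nJ$. This paper shows that the necessary and sufficient number of added layers is of order $\min\{\sqrt{n/s},\,n/(sJ)\}$, up to an additive term $O(1+d/s)$, where $s$ is the filter length and $d$ is the input dimension. Neither downsampling nor a longer filter is needed. For $J\le (n/s)^{1/4}$, the optimal total depth is $\sqrt{2n/s}+O(1+d/s)$. As a consequence, an interpolating DCNN with $(1+o(1))n$ parameters, computed from the data, attains the minimax rate for Sobolev regression without logarithmic factors.
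\end{abstract}

\section{Introduction}

Deep convolutional neural networks (DCNNs) replace the dense matrices of a fully-connected network by convolutions with short filters. Like other large networks, they are often trained until they fit the data exactly, and they may nevertheless generalize. This behavior, called benign overfitting, has been established for linear regression \cite{BLLT}, for kernel smoothers \cite{BRT}, and for suitably chosen fully-connected networks \cite{LWZ}.

Zhou and Huo \cite{ZH} obtained such a result for the one-channel, zero-padded DCNNs of \cite{Z1}. Their main theorem starts from a teacher DCNN of depth $J$ and produces a student which interpolates $n$ samples and obeys the teacher's error bound. The student has twice the filter length, one downsampling layer, and more than $(3n-1)J$ additional layers. With $J\approx n^{1/3}$, this gives an interpolating DCNN with learning rate $n^{-1/3}(\log n)^2$ whose depth and number of parameters are of order $n^{4/3}$. They also asked whether the minimax rate can be reached.

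In this paper, we determine how many layers benign interpolation requires. Our first result is a deepening scheme which adds at most $\min\{\sqrt{2n/s},12n/(sJ)\}$ layers, apart from a term independent of $n$ and $J$. A deeper teacher therefore needs fewer new layers. The scheme stores one sample in each bias of a triangular array of neurons. Our second result is a lower bound which matches the number of added layers up to an absolute factor for all $J$ and $n$, again apart from a term independent of both. Our third result chooses the student from the data alone. It gives an interpolating DCNN with the minimax learning rate. Under the smoothness assumption of \cite{ZH}, its depth is within an additive constant of the depth needed to interpolate at all.

Section \ref{sec:form} fixes the setting and Section \ref{sec:main} states the three results. They are proved in Sections \ref{sec:deep}, \ref{sec:lower} and \ref{sec:rates}. Section \ref{sec:disc} compares them with earlier work.

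\section{Problem Formulation}\label{sec:form}

We first describe the networks (Subsection \ref{sec:net}), and then the regression problem and the quantity to be estimated (Subsection \ref{sec:data}). Throughout, $\Omega\subset\RR^d$ is compact, $s\ge2$, and
\[
\omega=1+d/s,\qquad s'=2\lfloor s/2\rfloor\ge 2s/3 .
\]
The symbol $O(\omega)$ denotes a quantity bounded in absolute value by an absolute constant times $\omega$.

\subsection{Networks and Hypothesis Spaces}\label{sec:net}

We identify a filter $w=(w_i)_{i\ge0}$ with the polynomial $w(z)=\sum_iw_iz^i$ and put $(w*v)_k=\sum_iw_iv_{k-i}$. Vectors are extended by zero to sequences on $\ZZ$. Let $\sigma(t)=t_+=\max\{t,0\}$.

\begin{definition}\label{def:net}
A DCNN of depth $J$ and filter length $s$ has widths $d_j=d+js$, filters $w^{(j)}$ of degree at most $s$, and biases $b^{(j)}\in\RR^{d_j}$. Its layers are $h^{(0)}(x)=x$ and
\[
h^{(j)}_k(x)=\sigma\big((w^{(j)}*h^{(j-1)}(x))_k-b^{(j)}_k\big),\qquad 1\le k\le d_j,\quad 1\le j\le J .
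\]
The hypothesis space $\HH_{J,s}$ is the set of all outputs $c\cdot h^{(J)}+c_0$, as functions on $\Omega$, where $c\in\RR^{d_J}$ and $c_0\in\RR$. The network and its output are called \emph{regular} if all the numbers $w^{(j)}_0,\dots,w^{(j)}_s$ and all entries of $c$ are nonzero.
\end{definition}

This is the architecture of \cite[Definition 1]{ZH}. Regular outputs are dense in $\HH_{J,s}$ in the uniform norm, since the output depends continuously on the parameters. We count every bias as a parameter. A DCNN of depth $L$ then has
\begin{equation}\label{eq:P}
P_L=\sum_{j=1}^L(s+1+d_j)+d_L+1\le\frac s2\Big(L+\frac ds+3\Big)^2
\end{equation}
parameters.

\subsection{Data and the Deepening Depth}\label{sec:data}

The sample $D=\{(x^i,y^i)\}_{i=1}^n$ consists of independent draws from a distribution $\rho$ on $\Omega\times[-M,M]$. We write $\mu$ for the marginal of $\rho$ on $\Omega$, $\|\cdot\|_2$ for the norm of $L^2(\mu)$, and $f_\rho(x)=\EE[y|x]$. The truncation of $f$ is $\pi_Mf=\max\{-M,\min\{M,f\}\}$, and
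\[
\HH_{int,L,s}=\{f\in\HH_{L,s}: f(x^i)=y^i\text{ for }i=1,\dots,n\}.
\]
As in \cite{ZH}, we assume that $\mu$ has no atoms.

\begin{definition}
The \emph{deepening depth} $L_\mu(J,n)$ is the least $L\in\NN$ such that, for every $\rho$ with marginal $\mu$, almost surely
\begin{equation}\label{eq:goal}
\inf_{f\in\HH_{int,L,s}}\|\pi_Mf-f_\rho\|_2\le\inf_{f\in\HH_{J,s}}\|\pi_Mf-f_\rho\|_2 .
\end{equation}
The infimum over an empty set is $+\infty$.
\end{definition}

Inequality (\ref{eq:goal}) says that every strict error bound met at depth $J$ is met by an interpolating network of depth $L$. This is the form of the conclusion of \cite[Theorem 1]{ZH}.

\section{Main Results}\label{sec:main}

Our first result is the deepening theorem. For $J,n\in\NN$, put
\begin{equation}\label{eq:Lambda}
\Lambda(J,n)=\min\Big\{J+\sqrt{\frac{2n}s},\ \ \sqrt{13J^2+\frac{2n}s},\ \ J+\frac{12n}{sJ}\Big\}.
\end{equation}

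\begin{theorem}\label{thm:1}
There is an absolute constant $C_0$ such that the following holds for every integer $L\ge\Lambda(J,n)+C_0\omega$. Let $f^*\in\HH_{J,s}$ be regular and let $(x^i,y^i)\in\Omega\times\RR$ for $i=1,\dots,n$. Suppose that $\xi\in\RR^d$ and $\epsilon>0$ satisfy $|\xi\cdot(x^i-x^j)|\ge\epsilon$ for all $i\ne j$. Then there is $f\in\HH_{int,L,s}$ which equals $f^*$ outside
\[
X_{\xi,\epsilon}=\{x\in\Omega:|\xi\cdot(x-x^i)|<\epsilon\text{ for some }i\}.
\]
Consequently, $L_\mu(J,n)\le\lceil\Lambda(J,n)+C_0\omega\rceil$ for every $\mu$ without atoms.
\end{theorem}

For $S\le s$ we have $\HH_{J,S}\subset\HH_{J,s}$, by padding the filters with zeros and switching off the surplus neurons with large biases. The theorem therefore covers the teachers of \cite{ZH}, where $s=2S$. In particular, take $J=\lceil n^\alpha\rceil$ with $0<\alpha<1/2$. The error bound of \cite[Theorem 3]{ZH} then holds at depth $(1+o(1))\sqrt{2n/s}$ and with $(1+o(1))n$ parameters. In that theorem both quantities are of order $n^{1+\alpha}$.

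Our second result shows that no substantially shorter deepening exists, whatever the marginal distribution is.

\begin{theorem}\label{thm:2}
There is an absolute constant $C_1$ such that, for all $J,n\in\NN$ and every $\mu$ without atoms,
\[
L_\mu(J,n)\ge\sqrt{J^2+\frac{2n}s}-C_1\omega .
\]
Moreover, if the conditional distributions of $y$ have densities and $L<\sqrt{2n/s}-d/s-3$, then $\HH_{int,L,s}$ is almost surely empty.
\end{theorem}

To compare the two theorems, let $\Delta=\sqrt{J^2+2n/s}-J$. This number is of order $\min\{\sqrt{n/s},n/(sJ)\}$ and satisfies $2n/s=\Delta(\Delta+2J)$. If $J\ge6\Delta$, then $12n/(sJ)\le13\Delta$. If $J<6\Delta$, then $\sqrt{2n/s}\le\sqrt{13}\,\Delta$. Hence, for all $J$ and $n$,
\begin{equation}\label{eq:twosided}
\Delta-O(\omega)\le L_\mu(J,n)-J\le13\Delta+O(\omega).
\end{equation}
At both ends of the range of $J$, the second and third terms of (\ref{eq:Lambda}) determine the depth up to an additive term:
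\begin{equation}\label{eq:ends}
L_\mu(J,n)=\begin{cases}\sqrt{2n/s}+O(\omega),&\text{if }J\le(n/s)^{1/4},\\ J+O(\omega),&\text{if }J\ge n/s.\end{cases}
\end{equation}

An infimum such as (\ref{eq:goal}) does not define a learning algorithm, because a good student may depend on $\rho$. Our third result removes this dependence. Let $\mathcal B^r_p(R)$ be the ball of radius $R$ in the Sobolev space $W^r_p([-1,1]^d)$.

\begin{theorem}\label{thm:3}
Let $\Omega\subset[-1,1]^d$, $1\le p\le\infty$, $r>d/p$, $R>0$ and $n\ge2$. There are a constant $C=C(d,s,p,r,R,M)$, a depth
\[
L\le\sqrt{\frac{2n}s}+C\Big(1+n^{\frac d{2r+d}-\frac12}\Big),
\]
and a randomized estimator $f_D$, not depending on $\rho$, with the following property. Suppose that $\mu$ has no atoms and that $f_\rho$ is the restriction of an element of $\mathcal B^r_p(R)$. Then $f_D\in\HH_{int,L,s}$ almost surely, and for every $0<\delta<1$, with probability at least $1-\delta$,
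\[
\|\pi_Mf_D-f_\rho\|_2^2\le C\Big(n^{-\frac{2r}{2r+d}}+\frac{\log(4/\delta)}n\Big).
\]
\end{theorem}

The rate $n^{-2r/(2r+d)}$ is the minimax rate on the cube \cite{Stone,DKPT}. By (\ref{eq:P}), the network has at most $(1+o(1))n$ parameters. If $r\ge d/2$, its depth is at most $\sqrt{2n/s}+O(1)$, which is optimal up to the additive constant by Theorem \ref{thm:2}. This range contains the case $p=2$, $r>2+d/2$ treated in \cite{ZH}.

\section{Achieving Interpolation with Few Additional Layers}\label{sec:deep}

This section proves Theorem \ref{thm:1}. We begin with an outline. Following \cite{ZH}, we add to $f^*$ a function of the linear feature $u(x)=\xi\cdot x$ which vanishes away from the data. Put
\[
u_i=u(x^i),\qquad B=1+\max_i|y^i-f^*(x^i)|,\qquad \zeta_i=\frac{y^i-f^*(x^i)}B\in[-1,1].
\]
A function $\phi$ on $\Omega$ is a \emph{corrector} for $I\subset\{1,\dots,n\}$ if $\phi(x^i)=\zeta_i$ for $i\in I$, and $\phi(x)=0$ whenever $|u(x)-u_i|\ge\epsilon$ for all $i\in I$. The $u_i$ are $\epsilon$-separated, so correctors for disjoint sets add up to a corrector for their union. If $\phi$ is a corrector for $\{1,\dots,n\}$, then $f=f^*+B\phi$ is the required function.

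Building a corrector from hat functions would take three neurons per sample. We use a cheaper device. Let $v_1<\dots<v_N$ be $\epsilon$-separated points with labels $\zeta_1,\dots,\zeta_N\in[-1,1]$. A continuous function $Z:\RR\to\RR$ is a \emph{marker} for them if, for some $\eta>0$,
\[
Z(v_i)=\eta(1-\zeta_i)\ \text{ for all }i,\qquad Z(t)\ge3\eta\ \text{ whenever }\min_i|t-v_i|\ge\epsilon .
\]
If $Z$ is a marker for the labeled points $(u_i,\zeta_i)_{i\in I}$, then
\begin{equation}\label{eq:psi}
\phi=\frac1\eta\big\{2\sigma(2\eta-Z(u))-\sigma(3\eta-Z(u))\big\}
\end{equation}
is a corrector for $I$. Indeed, it equals $1-Z/\eta$ when $0\le Z\le2\eta$ and vanishes when $Z\ge3\eta$. This remains true if the list is \emph{padded} with fictitious points larger than $\max_\Omega u+\epsilon$. Thus two neurons turn one marker into many spikes.

The construction has four steps. We carry $u$ through the teacher (Subsection \ref{sec:s1}). We then build markers with one neuron per sample (Subsection \ref{sec:s2}), which gives the first bound in (\ref{eq:Lambda}). Reusing the width of the teacher gives the second bound (Subsection \ref{sec:s3}), and reusing its depth gives the third (Subsection \ref{sec:s4}).

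We need two elementary tools. A \emph{state} is a finitely supported sequence $V=(V_k)_{k\in\ZZ}$ of continuous functions on $\Omega$. It is \emph{realized at depth $j$} if there is a DCNN for which every difference $V_k-h^{(j)}_k$ is constant on $\Omega$. In that case, all linear combinations of the $V_k$ and of $1$ belong to $\HH_{j,s}$. A \emph{move} with a polynomial $W$ replaces $V$ by $V'$, where for each $k$ separately we choose one of
\[
V'_k=(W*V)_k\ \ (\text{pass}),\qquad V'_k=\sigma((W*V)_k-\beta_k)\ \ (\text{rectify}),\qquad V'_k=0\ \ (\text{erase}).
\]
The thresholds $\beta_k\in\RR$ are arbitrary. Positions not mentioned in the description of a move are erased. The first lemma uses the factorization and the large biases of \cite{Z1}.

\begin{lemma}\label{lem:move}
Let $V$ be realized at depth $j$, and let $V'$ result from a move with $W$. If $\deg W\le s$, then $V'$ is realized at depth $j+1$. If $\deg W\le s'\ell$ with $\ell\in\NN$, then $W$ is a product of $\ell$ filters of degree at most $s'$, and $V'$ is realized at depth $j+\ell$.
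\end{lemma}

\begin{proof}
Let $\deg W\le s$. The functions $(W*h^{(j)})_k$ and $(W*V)_k$ are bounded and differ by a constant. For $1\le k\le d_{j+1}$, a very negative bias passes the entry up to a constant, a very positive bias erases it, and a suitably shifted threshold rectifies it. For the other $k$, the function $V'_k$ is constant. For the second assertion, factor $W$ into $s'\ell/2$ real polynomials of degree at most two, and multiply these in groups of $s'/2$. Pass all positions in the first $\ell-1$ layers.
\end{proof}

Taking $W=1$ shows that $\HH_{j,s}\subset\HH_{j+1,s}$. We write $T_W=(W_{i-k})_{i,k}$ for the square lower triangular Toeplitz matrix of $W$, of the size required by the context. It satisfies $T_WT_{W'}=T_{WW'}$ and is invertible when $W(0)\neq0$.

\begin{lemma}\label{lem:wall}
Suppose that a state is supported in a union of intervals, called blocks, with at least $s$ positions between consecutive blocks. Apply moves with filters of degree at most $s$, always erasing the positions outside the blocks. Then each block evolves as if the others were absent. If all positions of a finite block are always passed, its content is multiplied by $T_W$, where $W$ is the product of the filters.
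\end{lemma}

\begin{proof}
Position $k$ reads only the positions $k-s,\dots,k$ of the preceding layer.
\end{proof}

\subsection{The First Step: Carrying the linear feature through the teacher}\label{sec:s1}

Let $H^{(j)}$ and $w^{(j)}$ be the layers and filters of the regular teacher, and write $f^*=c\cdot H^{(J)}+c_0$. Put $m=2d+2s$ and $\kappa_j=\prod_{i\le j}w^{(i)}_s\ne0$, with $\kappa_0=1$.

\begin{proposition}\label{prop:carry}
\begin{enumerate}
\item[(a)] Let $\deg Q<d$. The state with $u$ at the positions $d$ and $2m+d$, and with $T_Qx$ at $m+1,\dots,m+d$, is realized at a depth $O(\omega)$ which depends only on $d$ and $s$.
\item[(b)] The state with $(\prod_jw_0^{(j)})u$ at $d$, with $H^{(J)}$ at $m+1,\dots,m+d_J$, and with $\kappa_Ju$ at $2m+d_J$, is realized at depth $J+O(\omega)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\tilde\xi(z)=\sum_{i=1}^d\xi_iz^{d-i}$ and use one move with $\tilde\xi+z^mQ+z^{2m}\tilde\xi$, a polynomial of degree less than $2m+d$. The convolutions of its three terms with $x$ have disjoint supports, and $(\tilde\xi*x)_d=u$.

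(b) Start from (a) with $Q=1$ and apply the filters of the teacher. In layer $j$, position $d$ reads only the left copy of $u$, with weight $w_0^{(j)}$. Position $2m+d_j$ reads only the right copy, with weight $w_s^{(j)}$. We pass both. The positions $m+1,\dots,m+d_j$ read neither copy, since $d<m+1-s$ and $2m+d_{j-1}>m+d_j$. We rectify them with the biases of the teacher.
\end{proof}

\subsection{The Second Step: Storing one sample in each neuron}\label{sec:s2}

We first show that $s$ convex splines with prescribed, rapidly growing slope jumps yield a marker with one knot per point.

\begin{lemma}\label{lem:lead}
Let $v_1<\dots<v_N$ be $\epsilon$-separated, with labels $\zeta_i\in[-1,1]$. Let $\nu(1),\dots,\nu(N)\in\{0,\dots,s-1\}$ satisfy $\nu(i)\ne\nu(i+1)$. Let $\gamma_1,\dots,\gamma_N>0$ satisfy
\begin{equation}\label{eq:growth}
\sum_{l<i}\gamma_l\le\frac{\gamma_i}{4E}\quad\text{for all }i,\qquad\text{where }E=2+\frac{v_N-v_1}\epsilon .
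\end{equation}
Then there are knots $t_i\in[v_i-\epsilon,v_i]$ and constants $\tau_\nu$ such that, with
\[
S_\nu(t)=\tau_\nu+\sum_{i:\,\nu(i)=\nu}\gamma_i\sigma(t-t_i),\qquad G_\nu=S_\nu-2\sum_{\nu'\ne\nu}S_{\nu'},
\]
the function $Z=\sum_{\nu=0}^{s-1}\sigma(G_\nu)$ is a marker.
\end{lemma}

\begin{proof}
Put $\eta=\gamma_1\epsilon/18$ and choose $\nu(0)\ne\nu(1)$. Let $\tau_{\nu(0)}=3\eta$, and let the other $\tau_\nu$ be zero. All $S_\nu$ are nonnegative, so
\begin{equation}\label{eq:excl}
G_\nu+G_{\nu'}\le0\qquad\text{for }\nu\ne\nu' .
\end{equation}
In particular, $Z=G_\nu$ wherever $G_\nu\ge0$.

Consider any knots $t_i\in[v_i-\epsilon,v_i]$. They are nondecreasing in $i$, and we put $t_{N+1}=\infty$. For $t\le t_1$ we have $G_{\nu(0)}(t)=3\eta$. For $t_i+\epsilon\le t\le t_{i+1}$ and $l<i$ we have $t-t_l\le E(t-t_i)$. Hence, for such $t$,
\begin{equation}\label{eq:dom}
G_{\nu(i)}(t)\ge\Big(\gamma_i-2E\sum_{l<i}\gamma_l\Big)(t-t_i)-6\eta\ge\frac{\gamma_1\epsilon}2-6\eta=3\eta .
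\end{equation}
A point at distance at least $\epsilon$ from all $v_i$ lies in $(-\infty,t_1]$ or in some interval $[t_i+\epsilon,t_{i+1}]$. So $Z\ge3\eta$ at every such point.

We now choose $t_1,t_2,\dots$ in turn. Since $t_l\ge v_i$ for $l>i$, the value $G_{\nu(i)}(v_i)$ depends only on $t_1,\dots,t_i$, and it is continuous in $t_i$. For $t_i=v_i-\epsilon$, it is at least $3\eta$ by (\ref{eq:dom}). For $t_i=v_i$, the preceding paragraph gives $G_{\nu(i-1)}(v_i)\ge3\eta$, so $G_{\nu(i)}(v_i)<0$ by (\ref{eq:excl}). Some intermediate $t_i$ therefore gives $G_{\nu(i)}(v_i)=\eta(1-\zeta_i)\in[0,2\eta]$. Then $Z(v_i)=\eta(1-\zeta_i)$.
\end{proof}

Next we generate these splines by convolutions. For $K\in\NN$ and $q>0$, consider the polynomials
\begin{equation}\label{eq:filters}
\sum_{\nu=0}^{s-1}q^\nu z^\nu,\qquad 1+q^{sj}z^s\ \ (j=1,\dots,K+1),\qquad 3z^{s-1}-2\sum_{k=0}^{2s-2}z^k,\qquad-\sum_{k=0}^sz^k .
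\end{equation}
The next to last one is a product of two filters, because $2s-2\le2s'$. So (\ref{eq:filters}) describes $K+5$ filters, all with nonzero constant term. For $A\in\NN$ put
\begin{equation}\label{eq:cap}
N(K,A)=s\sum_{a=1}^A(K-a+1)_+\ge s\Big(AK-\frac{A^2}2\Big).
\end{equation}
For $A\ge K$, this number equals $sK(K+1)/2$.

\begin{proposition}\label{prop:tri}
Let $A\in\NN$ be even, let $\alpha\ne0$, and let $|I|\le N(K,A)$. Start from the state whose only nonzero entry is $\alpha u$ at position $0$. For every sufficiently small $q>0$, there are $K+5$ moves with the filters (\ref{eq:filters}) after which the linear span of the entries contains a corrector for $I$. All the states involved are supported in $\{0,\dots,s(A+2)-1\}$.
\end{proposition}

\begin{proof}
Replacing $(\xi,\epsilon)$ by $(\alpha\xi,|\alpha|\epsilon)$ does not change the notion of a corrector. So we may take $\alpha=1$. There are $N(K,A)$ triples $(a,j,\nu)$ with $1\le a\le A$, $a\le j\le K$ and $0\le\nu<s$. Order them by increasing $a$, then by decreasing $j$, then by decreasing $\nu$. Pad $(u_i)_{i\in I}$ to $N(K,A)$ points and assign the points, in increasing order, to the triples. Let $t_{a,j,\nu}\in[v-\epsilon,v]$, where $v$ is the point assigned to $(a,j,\nu)$. These knots will be fixed below. For any choice, they are nondecreasing along the order.

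\emph{The triangle.} Let $e_{a,j}$ be the elementary symmetric polynomial of degree $a$ in $q^s,q^{2s},\dots,q^{js}$, with $e_{0,j}=1$. For $a\geq1$ we have $e_{a,j}=\sum_{i=a}^jq^{si}e_{a-1,i-1}$. Define
\[
F^\nu_{0,j}(t)=t,\qquad F^\nu_{a,j}(t)=\sum_{i=a}^jq^{si}e_{a-1,i-1}\,\sigma(t-t_{a,i,\nu})\quad(1\le a\le A,\ 0\le j\le K),
\]
where an empty sum is zero. We claim that for $1\le a\le\min\{j,A\}$,
\begin{equation}\label{eq:rec}
F^\nu_{a,j}(t)=\sigma\Big(F^\nu_{a,j-1}(t)+q^{sj}\big[F^\nu_{a-1,j-1}(t)-F^\nu_{a-1,j-1}(t_{a,j,\nu})\big]\Big).
\end{equation}
Suppose that $t\le t_{a,j,\nu}$. All knots of $F^\nu_{a,j-1}$ are at least $t_{a,j,\nu}$, so this function vanishes at $t$. The bracket is nonpositive because $F^\nu_{a-1,j-1}$ is nondecreasing. Both sides of (\ref{eq:rec}) are therefore zero. Suppose now that $t\ge t_{a,j,\nu}$. All knots of $F^\nu_{a-1,j-1}$ are at most $t_{a,j,\nu}$, so the bracket equals $e_{a-1,j-1}(t-t_{a,j,\nu})$. The argument of $\sigma$ is then $F^\nu_{a,j}(t)\ge0$. This proves the claim.

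The first filter in (\ref{eq:filters}) puts $q^\nu u$ at position $\nu$ for $0\le\nu<s$. Apply $1+q^{sj}z^s$ for $j=1,\dots,K$. Each time, pass the positions $0,\dots,s-1$, and rectify the positions $sa+\nu$ with $1\le a\le\min\{j,A\}$ at the thresholds $q^{\nu+sj}F^\nu_{a-1,j-1}(t_{a,j,\nu})$. By (\ref{eq:rec}) and induction, position $sa+\nu$ holds $q^\nu F^\nu_{a,j}(u)$ after step $j$, for $0\le a\le A$.

\emph{The knots.} Apply $1+q^{s(K+1)}z^s$ and pass only the positions $sa+\nu$ with $a$ even and $2\le a\le\min\{A,K+1\}$. They hold
\begin{equation}\label{eq:merged}
q^\nu\big(q^{s(K+1)}F^\nu_{a-1,K}(u)+F^\nu_{a,K}(u)\big).
\end{equation}
Fix such an $a$. Let $\gamma_1,\gamma_2,\dots$ be the slope jumps of the $s$ splines (\ref{eq:merged}), listed in the order of their triples. As $q\to0$, we have $e_{b,j}\sim q^{sb(b+1)/2}$ for $j\ge b$. After division by $q^{s(a-1)(a-2)/2}$, the jumps are therefore asymptotic to
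\[
q^{\nu+sj+s(K+1)}\ \text{ for }(a-1,j,\nu),\qquad q^{\nu+sj+s(a-1)}\ \text{ for }(a,j,\nu).
\]
These exponents drop by exactly one at each step of the order, including the step from $(a-1,a-1,0)$ to $(a,K,s-1)$. Hence (\ref{eq:growth}) holds for all small $q$. Consecutive triples have different values of $\nu$. We can thus choose these knots by Lemma \ref{lem:lead}. The functions (\ref{eq:merged}) become $S_\nu(u)-\tau_\nu$. Different even values of $a$ involve disjoint sets of knots, so the choices are compatible.

\emph{The spikes.} The groups (\ref{eq:merged}) occupy $s$ positions each and are separated by $s$ zeros. The next to last polynomial in (\ref{eq:filters}) therefore gives $G_\nu(u)$, up to a constant, at position $sa+s-1+\nu$. Rectify it to $\sigma(G_\nu(u))$. The last filter gives $-Z(u)$ at both $sa+2s-2$ and $sa+2s-1$. Rectify these two positions to the two ReLU terms of (\ref{eq:psi}). Summing the resulting correctors over $a$ gives a corrector for $I$. No position beyond $sA+2s-1$ has been used.
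\end{proof}

\emph{The first bound in (\ref{eq:Lambda}).} Take $K=\lceil\sqrt{2n/s}\rceil$ and an even $A\ge K$, so that $N(K,A)\ge n$. In Proposition \ref{prop:carry}(b), erase the left copy of $u$. Apply Proposition \ref{prop:tri} in the block $[2m+d_J,\infty)$ and pass the block of $H^{(J)}$. By Lemma \ref{lem:wall}, the latter is multiplied by an invertible matrix. Both $c\cdot H^{(J)}$ and a corrector $\phi$ for $\{1,\dots,n\}$ lie in the span of the final entries. Hence $f^*+B\phi$ is an output at depth
\begin{equation}\label{eq:b1}
J+\sqrt{2n/s}+O(\omega).
\end{equation}

\subsection{The Third Step: Reusing the width of the teacher}\label{sec:s3}

In the preceding construction, $d_J$ neurons of each new layer only transport $H^{(J)}$. We now compress $H^{(J)}$ to one number and store samples in the freed positions.

Let $\ell=\lceil d_J/s'\rceil$. Choose a polynomial $W_1$ of degree exactly $s'\ell$ such that
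\[
W:=W_1(z)(1+z)^{(s-s')\ell}\equiv\sum_{i=0}^{d_J-1}c_{d_J-i}z^i\pmod{z^{d_J}} .
\]
To find $W_1$, divide as power series, keep the terms of degree less than $d_J$, and add $z^{s'\ell}$. By Lemma \ref{lem:move}, $W_1$ is a product of $\ell$ filters of degree $s'$. So $W$ is a product of $\ell$ filters of degree $s$. Its leading coefficient and its constant term $c_{d_J}$ are nonzero, and the last entry of $T_WH^{(J)}$ is $c\cdot H^{(J)}$.

Put $k_0=2m+d_J$. Starting from Proposition \ref{prop:carry}(b), pass the blocks $\{d\}$, $[m+1,m+d_J]$ and $[k_0,\infty)$ through these filters. In the last layer keep only four positions. Position $m+d_J$ holds $c\cdot H^{(J)}$, and the positions $d$, $k_0$ and $k_0+s\ell$ hold nonzero multiples of $u$.

Let $A_1$ and $A_2$ be the largest even integers not exceeding $(J-3)_+$ and $(\ell-3)_+$, respectively. The four blocks
\[
[d,\,d+s(A_1+2)-1],\qquad\{m+d_J\},\qquad[k_0,\,k_0+s(A_2+2)-1],\qquad[k_0+s\ell,\infty)
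\]
satisfy the hypothesis of Lemma \ref{lem:wall}. Here, if $A_1=0$ or $A_2=0$, we omit the corresponding block and erase its copy of $u$. Put
\[
A=A_1+A_2,\qquad K=\big\lceil\sqrt{2A^2+2n/s}\,\big\rceil-A\ge1 .
\]
Pass the second block. In the other three, apply Proposition \ref{prop:tri} with a common small $q$, taking its parameter $A$ to be $A_1$, $A_2$, and an even number at least $K$. By (\ref{eq:cap}), these blocks together accommodate at least
\[
s\Big(AK-\frac{A^2}2+\frac{K^2}2\Big)=s\Big(\frac{(K+A)^2}2-A^2\Big)\ge n
\]
samples. We divide the samples among them and add the correctors.

We have $J+\ell-8\le A\le J+\ell\le\frac52J+O(\omega)$. Thus $f^*+B\phi$ is an output at depth
\begin{equation}\label{eq:b2}
J+\ell+K+O(\omega)\le\sqrt{2A^2+2n/s}+O(\omega)\le\sqrt{13J^2+2n/s}+O(\omega).
\end{equation}

\subsection{The Fourth Step: Reusing the depth of the teacher}\label{sec:s4}

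When $J$ is large, we store the samples beside the teacher while it runs. The filters are then not ours to choose, so we need a marker which tolerates slopes of arbitrary size.

\begin{lemma}\label{lem:zig}
Let $v_1<\dots<v_N$ be $\epsilon$-separated, with labels $\zeta_i\in[-1,1]$. Let $a_1,\dots,a_N$ be nonzero numbers of alternating signs. Then there is a continuous piecewise linear function $Y$, with successive slopes $a_1,\dots,a_N$, such that $|Y|$ is a marker.
\end{lemma}

\begin{proof}
Consider the lines $Y_i(t)=\eta(1-\zeta_i)+a_i(t-v_i)$. For $\eta=0$, the lines $Y_i$ and $Y_{i+1}$ meet at
\[
\frac{|a_i|v_i+|a_{i+1}|v_{i+1}}{|a_i|+|a_{i+1}|}\in(v_i,v_{i+1}).
\]
They still meet in this interval for small $\eta>0$. Let $Y$ follow the lines in order, switching at these intersections. Then $|Y(v_i)|=\eta(1-\zeta_i)$. At distance at least $\epsilon$ from all $v_i$, we have $|Y|\ge\epsilon\min_i|a_i|-2\eta$, which is at least $3\eta$ for small $\eta$.
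\end{proof}

Assume that $J\ge2$, and put
\[
k=s\lfloor J/2\rfloor\ge\frac{sJ}3,\qquad N_0=\Big\lceil\frac n{2k+1}\Big\rceil,\qquad U(z)=\sum_{l=0}^{2N_0-1}z^{l(2s+2)} .
\]
Use Proposition \ref{prop:carry}(a) with $Q\equiv U^{-1}\pmod{z^d}$, erasing the left copy of $u$. Pass the blocks $[m+1,m+d]$ and $[2m+d,\infty)$ through the factors of $U$. Since $2s+2\le4s'$, this takes at most $8N_0\le12n/(sJ)+8$ layers. The resulting state has $x$ at $m+1,\dots,m+d$, and $u$ at the positions $p_l=2m+d+l(2s+2)$ for $0\le l<2N_0$.

Now run the teacher as in Proposition \ref{prop:carry}(b). In its $j$-th layer, \emph{lane} $l$ consists of a carrier at position $p_l+sj$, gates at $p_l+sj-i$ for $i=1,\dots,s$, and an accumulator at $p_l+sj-s-1$. There are $s$ empty positions between consecutive lanes, and at least $s$ between the teacher and the first lane. It follows from the definition of convolution that the lanes read neither each other nor the teacher, and that the teacher reads no lane. Within a lane, in layer $j$:
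\begin{itemize}
\item the carrier reads only the previous carrier, with weight $w_s^{(j)}$;
\item gate $i$ reads the previous carrier with weight $w^{(j)}_{s-i}$, and otherwise only previous gates;
\item the accumulator reads the previous accumulator with weight $w^{(j)}_s$, and the previous gate $i$ with weight $w^{(j)}_{i-1}$ for $i=1,\dots,s$.
\end{itemize}
We always pass carriers and accumulators. We rectify the gates when $j$ is odd and $j<J$, and erase them otherwise. The carrier in layer $j$ is $\kappa_ju$, and the final accumulator is
\[
\sum_{j\text{ odd},\,j<J}\ \sum_{i=1}^s\frac{\kappa_J}{\kappa_{j+1}}\,w^{(j+1)}_{i-1}\,\sigma\big(w^{(j)}_{s-i}\kappa_{j-1}(u-t_{j,i})\big).
\]
The $k$ knots $t_{j,i}$ can be chosen freely in each lane. By the identity $\sigma(\alpha t)=|\alpha|\sigma(t)+\min\{\alpha,0\}t$, the accumulator has the form
\[
\sum_{i=1}^kg_i\sigma(u-t_i)+\lambda u+\text{constant}.
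\]
The numbers $g_i$ and $\lambda$ depend neither on the lane nor on the knots. Since the teacher is regular, $g_i\ne0$.

Pair consecutive lanes and fix $0<\gamma<\min_i|g_i|$. Apply the polynomial $z^{2s+2}+(\gamma/\kappa_J)z^{s+1}-1$, and pass only the position of the second accumulator of each pair. Up to a constant, it holds
\begin{equation}\label{eq:Y}
\gamma u+\sum_{i=1}^kg_i\big(\sigma(u-t_i)-\sigma(u-t_i')\big),
\end{equation}
where $t_i$ and $t'_i$ are the knots of the two lanes. After padding, assign $2k+1$ points to each pair. Let $Y$ be given by Lemma \ref{lem:zig} for the alternating slopes
\[
\gamma,\ \ \gamma-|g_1|,\ \ \gamma,\ \ \gamma-|g_2|,\ \dots,\ \gamma-|g_k|,\ \ \gamma .
\]
One of the knots $t_i,t'_i$ lowers the slope of (\ref{eq:Y}) by $|g_i|$, and the other raises it by $|g_i|$. Place the former at break point number $2i-1$ of $Y$ and the latter at break point number $2i$. Then (\ref{eq:Y}) equals $Y(u)$ up to a constant.

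A move with $1-z$ now produces $\sigma(Y(u))$ and $\sigma(-Y(u))$ in adjacent positions. The filter $-(1+z+z^2)$ then gives $-|Y(u)|$ in two positions, which we rectify to the two ReLU terms of (\ref{eq:psi}). The last three polynomials take at most six layers and have nonzero constant terms. During these layers we pass the block of $H^{(J)}$, which is multiplied by an invertible matrix by Lemma \ref{lem:wall}. Hence $f^*+B\phi$ is an output at depth at most
\begin{equation}\label{eq:b3}
J+\frac{12n}{sJ}+O(\omega).
\end{equation}
For $J=1$, this bound follows from (\ref{eq:b1}).

\subsection{Completing the deepening}

\begin{proof}[Proof of Theorem \ref{thm:1}]
The first assertion follows from (\ref{eq:b1}), (\ref{eq:b2}), (\ref{eq:b3}) and $\HH_{j,s}\subset\HH_{j+1,s}$.

For the second, we argue as in \cite{ZH}. Since $\mu$ has no atoms, the $x^i$ are almost surely distinct. Fix such a sample. By Fubini's theorem, Lebesgue almost every $\xi$ separates the $x^i$ and satisfies $\mu\{x:\xi\cdot(x-x^i)=0\}=0$ for all $i$. For such a $\xi$ and any regular $f^*$, the student satisfies
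\[
\|\pi_Mf-\pi_Mf^*\|_2\le2M\mu(X_{\xi,\epsilon})^{1/2}\to0\qquad\text{as }\epsilon\to0 .
\]
Its depth does not depend on $\epsilon$. Since regular outputs are dense in $\HH_{J,s}$, we obtain (\ref{eq:goal}).
\end{proof}

\section{A Lower Bound on the Deepening Depth}\label{sec:lower}

We show that a student needs parameters both for the labels and for the teacher. The counting tool is standard; compare \cite[Proposition 5.6]{YLW}. The number of degrees of freedom of the teacher is supplied by Proposition \ref{prop:tri}.

\begin{lemma}\label{lem:poly}
If $N>P_L$ and $x^1,\dots,x^N\in\Omega$, then some nonzero polynomial vanishes on the closure of $\{(f(x^1),\dots,f(x^N)):f\in\HH_{L,s}\}$.
\end{lemma}

\begin{proof}
Fix which neurons are active at each of the $N$ points. The values $f(x^i)$ are then $N$ polynomials in $P_L<N$ variables, so they satisfy a nonzero polynomial relation. Multiply these relations over the finitely many activation patterns.
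\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
The zero set of a nonzero polynomial is Lebesgue null. So the last assertion follows from (\ref{eq:P}) and Lemma \ref{lem:poly}, after conditioning on the inputs.

By Propositions \ref{prop:carry}(a) and \ref{prop:tri}, depth $K+O(\omega)$ suffices to fit arbitrary real values at any $sK(K+1)/2$ distinct points. Hence there is an integer $k\ge0$ with
\begin{equation}\label{eq:k}
\sqrt{2k/s}\ge J-O(\omega)
\end{equation}
such that $\HH_{J,s}$ fits arbitrary real values at any $k$ distinct points. Let $L=L_\mu(J,n)$. We claim that $P_L\ge n+k$.

Let $\mathcal T$ be the countable set of those $g\in\HH_{J,s}$ which have rational parameters and satisfy $\sup_\Omega|g|\le M/4$. For $g\in\mathcal T$, consider the distribution in which $x\sim\mu$ and $y-g(x)$ is uniform on $[-M/2,M/2]$, independently of $x$. Then $f_\rho=g$, and the right side of (\ref{eq:goal}) is zero. Given the inputs, the label vector has positive density on $[-M/4,M/4]^n$.

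By Fubini's theorem and the countability of $\mathcal T$, there are inputs $x^1,\dots,x^n$ with the following property. For almost every label vector $\mathbf y\in[-M/4,M/4]^n$, the left side of (\ref{eq:goal}) is zero for all $g\in\mathcal T$. Choose a countable set $\mathcal Y_0$ of such vectors which is dense in the cube.

For each $(g,\mathbf y)\in\mathcal T\times\mathcal Y_0$, there is a sequence $f_l\in\HH_{L,s}$ which interpolates $\mathbf y$ and satisfies $\pi_Mf_l\to g$ in $L^2(\mu)$. After passing to a subsequence, the convergence holds $\mu$-almost everywhere. Since $|g|<M$, also $f_l\to g$ almost everywhere. There are countably many exceptional null sets, and $\mu$ has no atoms. So we can choose distinct points $z^1,\dots,z^k$ outside all of them.

Suppose that $P_L<n+k$. Lemma \ref{lem:poly}, applied to $x^1,\dots,x^n,z^1,\dots,z^k$, gives a nonzero polynomial $\Pi$ with
\begin{equation}\label{eq:Pi}
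\Pi\big(\mathbf y,g(z^1),\dots,g(z^k)\big)=0
\end{equation}
for all $g\in\mathcal T$ and $\mathbf y\in\mathcal Y_0$, and hence for all $\mathbf y\in\RR^n$. If $g\in\HH_{J,s}$ has rational parameters, then $\lambda g\in\mathcal T$ for all small rational $\lambda$. The left side of (\ref{eq:Pi}) for $\lambda g$ is a polynomial in $\lambda$, so it also vanishes at $\lambda=1$. By continuity, (\ref{eq:Pi}) holds for all $g\in\HH_{J,s}$. But $(g(z^1),\dots,g(z^k))$ then ranges over $\RR^k$, so $\Pi=0$. This contradiction proves the claim.

Finally, (\ref{eq:P}) and (\ref{eq:k}) give
\[
L+\frac ds+3\ge\sqrt{\frac{2k}s+\frac{2n}s}\ge\sqrt{J^2+\frac{2n}s}-O(\omega).\qedhere
\]
\end{proof}

\section{Learning Rates of Interpolating DCNNs}\label{sec:rates}

To prove Theorem \ref{thm:3}, we choose the width of the spikes from the data (Subsection \ref{sec:width}). We then select a teacher with the minimax rate (Subsection \ref{sec:teacher}) and deepen it (Subsection \ref{sec:pf3}).

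\subsection{Choosing the spike width from the data}\label{sec:width}

The smallest gap in the sample is a safe width for every distribution.

\begin{lemma}\label{lem:gap}
Let $n\ge2$, and let $v_1,\dots,v_n$ be independent with a common law $\lambda$ on $\RR$. Put $\epsilon=\min_{i\ne j}|v_i-v_j|$ and $X=\bigcup_i(v_i-\epsilon,v_i+\epsilon)$. With probability at least $1-\delta$, we have $\lambda(X)\le4\log(2/\delta)/n$.
\end{lemma}

\begin{proof}
Draw further independent points $v_{n+1},\dots,v_{n+k}$. For a set $S$ of indices, let $\epsilon(S)$ be the least distance between points with two different indices in $S$. Call a $k$-element set $T\subset\{1,\dots,n+k\}$ \emph{good} if for each $i\in T$ there is $j\notin T$ with $|v_i-v_j|<\epsilon(T^c)$.

Let $T$ be good and $T'\subsetneq T$. Then $\epsilon((T')^c)<\epsilon(T^c)$. So the lexicographically first closest pair in $(T')^c$ contains an element of $T\setminus T'$. Thus $T$ can be built from the empty set in $k$ steps, each adding one of two indices determined by the current set. Consequently there are at most $2^k$ good sets. By exchangeability,
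\[
\EE\,\lambda(X)^k=\Pr\big(\{n+1,\dots,n+k\}\text{ is good}\big)\le2^k\binom{n+k}k^{-1}\le\frac{2^kk!}{n^k}.
\]
Summing the exponential series gives $\EE\exp(n\lambda(X)/4)\le2$. Markov's inequality completes the proof.
\end{proof}

\subsection{Selecting a teacher}\label{sec:teacher}

We use two published facts about $\mathcal B=\mathcal B_p^r(R)$, valid for $r>d/p$ and $0<\vartheta\le1$. Below, $C$ denotes constants depending only on $d,s,p,r,R,M$.
\begin{itemize}
\item The set $\mathcal B$ has a $\vartheta$-net in the uniform norm with at most $\exp(C\vartheta^{-d/r})$ elements \cite{BS}.
\item Each element of $\mathcal B$ is within uniform distance $\vartheta$ of a fully-connected ReLU network of width $25d+31$ and depth at most $C\vartheta^{-d/(2r)}$ \cite[Theorem 1]{Siegel}.
\end{itemize}
We also need a variant of the simulation in \cite{Z2}, with erasure in place of downsampling. It is proved in Appendix A.1.

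\begin{lemma}\label{lem:sim}
The output on $\Omega$ of a fully-connected ReLU network with $\ell$ hidden layers of width $N\ge d$ belongs to $\HH_{N^2\ell,s}$.
\end{lemma}

Take $\vartheta=n^{-r/(2r+d)}$. Approximate each element of the net by a fully-connected network, apply Lemma \ref{lem:sim}, and perturb the result to a regular DCNN. This gives a finite set $\mathcal G\subset\HH_{J,s}$ of regular outputs, independent of $\rho$, such that
\begin{equation}\label{eq:G}
J\le Cn^{\frac d{4r+2d}},\qquad\log|\mathcal G|\le Cn^{\frac d{2r+d}},\qquad\min_{g\in\mathcal G}\|\pi_Mg-f_\rho\|_2\le3\vartheta .
\end{equation}
Let $f^*$ minimize $\sum_i(\pi_Mg(x^i)-y^i)^2$ over $g\in\mathcal G$. The following standard bound is proved in Appendix A.2.

\begin{lemma}\label{lem:erm}
With probability at least $1-\delta$,
\[
\|\pi_Mf^*-f_\rho\|_2^2\le3\min_{g\in\mathcal G}\|\pi_Mg-f_\rho\|_2^2+\frac{88M^2\log(2|\mathcal G|/\delta)}n .
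\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:3}: Achieving the minimax rate}\label{sec:pf3}

\begin{proof}[Proof of Theorem \ref{thm:3}]
Draw a standard Gaussian vector $\xi\in\RR^d$ independently of $D$, and put $\epsilon=\min_{i\ne j}|\xi\cdot(x^i-x^j)|$. Almost surely, $\epsilon>0$. Let $f_D$ be the student which Theorem \ref{thm:1} provides for $f^*$, $\xi$ and $\epsilon$. By (\ref{eq:G}), its depth can be taken to be at most
\[
\sqrt{13J^2+2n/s}+O(\omega)\le\sqrt{2n/s}+\frac{13J^2}{2\sqrt{2n/s}}+O(\omega)\le\sqrt{2n/s}+C\Big(1+n^{\frac d{2r+d}-\frac12}\Big).
\]
Since $f_D=f^*$ outside $X_{\xi,\epsilon}$,
\[
\|\pi_Mf_D-f_\rho\|_2^2\le\|\pi_Mf^*-f_\rho\|_2^2+4M^2\mu(X_{\xi,\epsilon}).
\]
Apply Lemma \ref{lem:gap}, conditionally on $\xi$, to the points $\xi\cdot x^i$. With probability at least $1-\delta/2$, the last term is at most $16M^2\log(4/\delta)/n$. By Lemma \ref{lem:erm} and (\ref{eq:G}), with probability at least $1-\delta/2$ the first term is at most $C(n^{-2r/(2r+d)}+\log(4/\delta)/n)$. A union bound proves the theorem.
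\end{proof}

\section{Related Work, Discussions, and Conclusions}\label{sec:disc}

The idea of deepening a teacher into an interpolating student is due to Lin, Wang and Zhou \cite{LWZ}, who treated fully-connected networks. The closest work to ours is \cite{ZH}. From it we take the correction by a narrow ridge function and the transport of a linear feature through the teacher. There, the samples are stored in the last layer, so the width must grow to order $nJ$. Here they are stored throughout the network. Adding one piece to a convex function in each layer is a familiar device for narrow networks \cite{Hanin}. The recursion (\ref{eq:rec}) does so in every position of a convolutional layer at once, and Lemma \ref{lem:lead} lets one knot encode both the location and the label of a sample.

Memorization by convolutional networks has also been studied without reference to a teacher. Nguyen and Hein \cite{NH} require a layer with at least $n$ neurons. Dirksen, Finke and Geuchen \cite{DFG} give instance-dependent bounds for invariant threshold networks and binary labels. For fully-connected networks of bounded width, depth close to $\sqrt n$ suffices when the inputs are well separated and the labels are discrete \cite{VYS,YY}, but not for arbitrarily spaced inputs \cite{Siegel2}. The depth in Theorem \ref{thm:1} depends neither on the spacing of the inputs nor on the precision of the labels.

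As for learning rates, Yang and Zhou \cite{YZ} improved the rate of \cite{ZH} for very smooth functions to $n^{-(d+3)/(3d+3)}$, up to logarithms. Yang, Feng and Zhou \cite{YFZ} reached the minimax rate up to logarithms for H\"older smoothness below $(d+3)/2$, using norm-constrained networks with six channels. Those estimators are not required to interpolate. That interpolation is compatible with minimax rates was shown in \cite{BRT}. Theorem \ref{thm:3} attains both in a one-channel DCNN of asymptotically the smallest possible size. Its teacher minimizes the empirical risk over a finite subset of $\HH_{J,s}$, and we make no claim about minimization over the whole space. Some assumption on $\mu$ is unavoidable \cite{KK}.

Our networks use the general bias vectors of Definition \ref{def:net}. The student of \cite{ZH} also uses position-dependent biases, in the layers which run the teacher. If all layers but the last have the ``identical-in-middle'' biases considered there, a network of depth $L$ has at most $5sL+2d+2$ parameters. The proof of Lemma \ref{lem:poly} then shows that depth of order $n/s$ is necessary, so our bounds cannot extend to that subclass.

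Two questions remain open. When $J$ is comparable to $\sqrt{n/s}$, our upper and lower bounds on the total depth differ by a factor which is asymptotically at most $\sqrt2$, and we do not know the exact constant. Our construction also uses weights of very different magnitudes. It does not show that gradient methods find such networks.

\begin{thebibliography}{99}
\bibitem{BLLT} P. L. Bartlett, P. M. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. \emph{Proc. Natl. Acad. Sci. USA} 117 (2020).
\bibitem{BRT} M. Belkin, A. Rakhlin and A. B. Tsybakov. Does data interpolation contradict statistical optimality? \emph{AISTATS}, 2019.
\bibitem{BS} M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.} 73 (1967).
\bibitem{DKPT} R. DeVore, G. Kerkyacharian, D. Picard and V. Temlyakov. Approximation methods for supervised learning. \emph{Found. Comput. Math.} 6 (2006).
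\bibitem{DFG} S. Dirksen, P. Finke and P. Geuchen. Memorization capacity of invariant convolutional neural nets. arXiv:2610.38938.
\bibitem{Hanin} B. Hanin. Universal function approximation by deep neural nets with bounded width and ReLU activations. \emph{Mathematics} 7 (2019).
\bibitem{KK} M. Kohler and A. Krzy\.zak. Over-parametrized deep neural networks minimizing the empirical risk do not generalize well. \emph{Bernoulli} 27 (2021).
\bibitem{LWZ} S.-B. Lin, Y. Wang and D.-X. Zhou. Generalization performance of empirical risk minimization on over-parameterized deep ReLU nets. arXiv:2111.14039.
\bibitem{NH} Q. Nguyen and M. Hein. Optimization landscape and expressivity of deep CNNs. \emph{ICML}, 2018.
\bibitem{Siegel} J. W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{J. Mach. Learn. Res.} 24 (2023). arXiv:2211.14400.
\bibitem{Siegel2} J. W. Siegel. Sharp lower bounds on interpolation by deep ReLU neural networks at irregularly spaced data. arXiv:2302.00834.
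\bibitem{Stone} C. J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10 (1982).
\bibitem{VYS} G. Vardi, G. Yehudai and O. Shamir. On the optimal memorization power of ReLU neural networks. arXiv:2110.03187.
\bibitem{YY} X. Yang and Y. Yang. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589.
\bibitem{YFZ} Y. Yang, H. Feng and D.-X. Zhou. On the rates of convergence for learning with convolutional neural networks. arXiv:2403.16459.
\bibitem{YLW} Y. Yang, Z. Li and Y. Wang. Approximation in shift-invariant spaces with deep ReLU neural networks. arXiv:2005.11949.
\bibitem{YZ} Y. Yang and D.-X. Zhou. Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. arXiv:2304.01561.
\bibitem{Z1} D.-X. Zhou. Universality of deep convolutional neural networks. \emph{Appl. Comput. Harmon. Anal.} 48 (2020).
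\bibitem{Z2} D.-X. Zhou. Theory of deep convolutional neural networks: Downsampling. \emph{Neural Networks} 124 (2020).
\bibitem{ZH} T.-Y. Zhou and X. Huo. Learning ability of interpolating deep convolutional neural networks. \emph{Appl. Comput. Harmon. Anal.} 68 (2024). arXiv:2210.14184.
\end{thebibliography}

\section*{Appendix A}

\subsection*{A.1\quad Proof of Lemma \ref{lem:sim}}

\begin{proof}
Pad the input with zeros to length $N$. Suppose that the $N$ values of one layer occupy the positions $k_0+ia$ for $0\le i<N$, where $(a,b)$ is $(1,N)$ or $(N,1)$. The numbers $N^2+kb-ia$ with $0\le i,k<N$ are distinct and lie in $[0,2N^2]$. Let $W_{N^2+kb-ia}$ be the $(k,i)$ entry of the next weight matrix, and let the other coefficients of $W$ be zero. Convolution with $W$ puts the $k$-th entry of the matrix--vector product at position $k_0+N^2+kb$. Rectify these positions with the biases of the network. By Lemma \ref{lem:move}, this takes at most $N^2$ layers. Exchange $a$ and $b$ and repeat.
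\end{proof}

\subsection*{A.2\quad Proof of Lemma \ref{lem:erm}}

\begin{proof}
For $g\in\mathcal G$, let $\chi_g=(\pi_Mg(x)-y)^2-(f_\rho(x)-y)^2$, and let $\bar\chi_g$ be its sample mean. We have $\EE\chi_g=\|\pi_Mg-f_\rho\|_2^2$, $|\chi_g|\le4M^2$ and $\EE\chi_g^2\le16M^2\EE\chi_g$. Put $t=M^2\log(2|\mathcal G|/\delta)/n$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$,
\[
|\bar\chi_g-\EE\chi_g|\le\sqrt{32\,t\,\EE\chi_g}+\tfrac{16}3t\le\tfrac12\EE\chi_g+22t\qquad\text{for all }g\in\mathcal G .
\]
On this event, the inequality $\bar\chi_{f^*}\le\bar\chi_g$ gives $\frac12\EE\chi_{f^*}-22t\le\frac32\EE\chi_g+22t$ for every $g\in\mathcal G$. This is the assertion.
\end{proof}

\end{document}
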